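# A Sharp Threshold for Safe Abstractions of Multi-Component POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wu and Lin verify a partially observable Markov decision process (POMDP) by refining a weighted automaton that safely simulates it. We ask how much any refinement rule, or any other choice of simulating automaton, can save. We consider failure within $k\ge2$ steps and measure an abstraction by its *width*, the largest number of its states that share an observation. To each POMDP we attach a number $v^\sharp$, defined by a concave program of polynomial size. Every safe abstraction of width $w$, whether or not it is a quotient, has failure value at least $v^\sharp/w^{k-1}$, and this bound is tight. The number $v^\sharp$ is multiplicative over independent components, which leads to a sharp threshold. Fix $k$, take $N$ independent copies of a POMDP with permanent failures, and try to prove that all of them fail with probability at most $p^N$. If $p>v^\sharp$, a quotient of width independent of $N$ suffices for large $N$. If $p<v^\sharp$, every safe abstraction that succeeds has width exponential in $N$. The threshold is never below the value of the fully observable relaxation, and it can exceed one. For interchangeable components with arbitrary interactions, we also bound how far any safe abstraction can improve on the quotient that counts local states.

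## I. Introduction

Systems built from many uncertain, partially observed parts are naturally modeled as POMDPs. Their state spaces grow exponentially with the number of parts, so one would like to verify a smaller abstraction instead.

Zhang, Wu and Lin [1] give a counterexample-guided abstraction refinement (CEGAR) framework for this purpose. Their abstractions are z-labeled 0/1-weighted automata, in which the weights leaving a state may sum to more than one. A relation called safe simulation ensures that the abstraction overestimates failure probabilities. Their loop starts from the coarsest partition that respects observations and propositions, and splits blocks until the specification is decided. In the worst case it rebuilds the concrete system.

There are two evident ways to improve this framework. One could choose better splits, or one could search over all safely simulating automata instead of quotients only. In this article we bound what both can achieve.

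Safe simulation preserves observations, so an abstraction needs a state for every reachable observation. Only the hidden part of the state can be compressed. We therefore study the width, the largest number of abstract states with a common observation. The width bounds the dimension of the beliefs that a model checker handles, and one split raises it by at most one.

### A. Our contributions

All results concern the probability of failing within $k\ge2$ steps.

- We define the *information value* $v^\sharp$ of a POMDP by a concave program. Every safe abstraction of width $w$ has value at least $v^\sharp/w^{k-1}$ (Theorem 1). Example 2 attains equality for every $k$ and $w$.
- Conversely, for fixed $k$, some quotient of polylogarithmic width has value at most a polylogarithmic factor times $v^\sharp$ (Theorem 2). The logarithms are those of the number of observations and of the inverse of the least positive transition probability.
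- Consider $N$ interchangeable components with $n$ local states each and arbitrary interactions. No abstraction of width $w$ improves on the counting quotient by more than a factor $(N+1)^{nk}w^{k-1}$ (Theorem 3).
- Consider $N$ independent components of bounded size with permanent failures, a fixed horizon, and the event that all components fail. The required width jumps from constant to exponential at the product of the information values (Theorem 4). For identical components we determine the exponent up to a factor that depends only on the component and the horizon (Theorem 5).

### B. Related work

CEGAR for fully observable probabilistic systems was developed in [2], [3], and weighted automata serve as compositional assumptions in [4]. Finding a smallest approximately equivalent MDP is NP-hard [5], but such hardness does not say how large an abstraction must be.

Delimpaltadakis and Gleizer [6] bound the size of finite abstractions of dynamical systems using rate–distortion theory. Kutay, Eryilmaz and Shroff [7] bound the memory of POMDP controllers. These works concern covers of trajectories and controllers, respectively, and not weighted simulation. We know of no earlier lower bound on the size of safe abstractions.

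The closest mathematical precedent is the task-encoding theorem of Bunte and Lapidoth [8]. Its first-moment converse corresponds to the case of Theorem 1 with one action, two steps, and a final observation that reveals the hidden state (Example 1). We allow noisy observations, control, any finite horizon, and simulators that are not partitions.

Several of our tools are borrowed. A row sum of the quotient in [1] is a Shtarkov sum from universal coding [9]. Entropy variational formulas for multiplicative dynamic programs appear in [10], [11]. Sabag, Permuter and Pfister [12] bound feedback capacity by a conditional mutual information similar to the one in our program. Counting local states is the classical form of symmetry reduction [13]. Our counting quotient also retains the observation vector and is in general not exact.

### C. Outline of the article

Section II fixes the model, and Section III introduces the information value. Section IV bounds the abstractions of a single POMDP. Section V treats independent components. Section VI gives examples and Section VII concludes.

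## II. Preliminaries

### A. System models and specifications

We use the model of [1] with a single atomic proposition, $\mathit{fail}$. Further propositions only restrict the possible abstractions, so our lower bounds remain valid in their presence.

**Definition 1.** A *z-labeled 0/1-weighted automaton* is a tuple $(S,\bar s,A,T,Z,o,F)$ where

- $S$, $A$ and $Z$ are finite sets of states, actions and observations;
- $\bar s\in S$ is the initial state;
- $T:S\times A\times S\to[0,1]$ gives the transition weights;
- $o:S\to Z$ gives the observation of each state;
- $F\subseteq S$ is the set of states labeled $\mathit{fail}$.

Its *width* is $\max_z|o^{-1}(z)|$.

We call the automaton a *POMDP* if $\sum_{s'}T(s,a,s')=1$ for all $s$ and $a$. A POMDP with a randomized observation function takes this form once each state is paired with its observation, as in [1].

An *adversary* chooses each action from the history of observations and actions. The weight of a path is the product of its transition weights. The *value* $\mathrm{Val}_k(\mathcal W)$ of an automaton $\mathcal W$ is the maximum, over adversaries, of the total weight of the paths that end at their first visit to $F$ and have at most $k$ steps. Thus $\mathcal W$ satisfies $P_{\le p}[\mathit{true}\ \mathcal U^{\le k}\mathit{fail}]$ exactly when $\mathrm{Val}_k(\mathcal W)\le p$.

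Randomizing the adversary does not raise the value, because the total weight is affine in the action distribution used at each history.

### B. Safe simulation and quotients

**Definition 2** ([1]). Let $\mathcal M$ and $\mathcal W$ have the same actions, and weights $T$ and $T_{\mathcal W}$. A relation $R$ between their states is a *safe simulation* if related states have the same observation and the same proposition, and the following holds. Whenever $s\,R\,c$ and $a\in A$, there is a function $\omega\ge0$ supported on $R$ such that, for all $s'$ and $c'$,

$$
\sum_{c'}\omega(s',c')=T(s,a,s'),\qquad \sum_{s'}\omega(s',c')\le T_{\mathcal W}(c,a,c').
$$

We call $\mathcal W$ an *abstraction* of $\mathcal M$ if some safe simulation relates their initial states.

An abstraction satisfies $\mathrm{Val}_k(\mathcal M)\le \mathrm{Val}_k(\mathcal W)$ [1, Theorem 1].

**Definition 3** ([1]). A partition $\Pi$ of the states of a POMDP $\mathcal M$ is *consistent* if $o$ and membership in $F$ are constant on each block. The *quotient* $\mathcal M/\Pi$ has the blocks as states and the weights

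$$
T_\Pi(B,a,B')=\max_{s\in B}\sum_{s'\in B'}T(s,a,s').
$$

The quotient is an abstraction of $\mathcal M$, with membership as the simulation relation.

### C. Conventions

Throughout, $k\ge2$ and $\mathcal M$ is a POMDP with $\mathrm{Val}_k(\mathcal M)>0$.

We take failure states to be *absorbing*: under every action, their only transition is a self-loop of weight one. Making them absorbing in both a system and its abstraction changes neither value, preserves safe simulation, and commutes with quotients. The value is then the maximal weight of the paths of length exactly $k$ that end in $F$.

Logarithms are to base two. We write $H$ for entropy and $I$ for mutual information. We use the following form of Gibbs' inequality. If $D$ and $E$ are random variables with finite ranges, and $f\ge0$ satisfies $f(D,E)>0$ almost surely, then

$$
\mathbb E\log\sum_e f(D,e)\ \ge\ H(E\mid D)+\mathbb E\log f(D,E). \tag{1}
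$$

This is Jensen's inequality applied conditionally on $D$. Equality holds if the conditional law of $E$ is proportional to $f(D,\cdot)$.

## III. The Information Value

### A. Flows

A flow describes a possibly atypical way of reaching failure.

**Definition 4.** A *flow* is a sequence $\mu=(\mu_0,\dots,\mu_{k-1})$ of probability laws of a triple $(X,U,X')\in S\times A\times S$ such that

- $T(X,U,X')>0$ almost surely under every $\mu_t$;
- $X=\bar s$ under $\mu_0$, and $X'\in F$ under $\mu_{k-1}$;
- the law of $X'$ under $\mu_t$ equals the law of $X$ under $\mu_{t+1}$.

Put $Y=o(X)$ and $Y'=o(X')$, and let a subscript $t$ refer to $\mu_t$. Define

$$
\Phi(\mu)=\sum_{t=0}^{k-1}\Big[H_t(Y'\mid Y,U)+H_t(X'\mid X,U,Y')+\mathbb E_t\log T(X,U,X')\Big].
\tag{2}
$$

The *information value* of $\mathcal M$ is $v^\sharp(\mathcal M)=2^{\max_\mu\Phi(\mu)}$.

The flows form a nonempty polytope in $k|S|^2|A|$ variables. Conditional entropy is continuous and concave in the joint law, so maximizing $\Phi$ is a concave program.

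Since $Y$ and $Y'$ are functions of $X$ and $X'$, the chain rule gives

$$
\Phi(\mu)=\sum_{t=0}^{k-1}\Big[I_t(X;Y'\mid Y,U)-\mathbb E_t\log\frac{\mu_t(X'\mid X,U)}{T(X,U,X')}\Big].
\tag{3}
$$

The second term charges the flow for departing from the true dynamics. The first rewards it whenever the hidden state helps to predict the next observation.

Let $v^{\mathrm{fo}}(\mathcal M)$ be the maximal failure probability within $k$ steps when the adversary sees the state. Clearly $v^{\mathrm{fo}}(\mathcal M)\ge\mathrm{Val}_k(\mathcal M)$.

**Lemma 1.** *Run an optimal deterministic Markov policy of the fully observable system and condition on failure. Let $\mu$ consist of the laws of the $k$ transitions. Then*

$$
v^\sharp(\mathcal M)\ \ge\ v^{\mathrm{fo}}(\mathcal M)\cdot 2^{\sum_t I_t(X;Y'\mid Y,U)}\ \ge\ v^{\mathrm{fo}}(\mathcal M).
$$

*Proof.* The sequence $\mu$ is a flow. Let $h_t(s)$ be the failure probability of the policy from state $s$ at time $t$. On the support of $\mu_t$,

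$$
\mu_t(s'\mid s,a)=T(s,a,s')\,h_{t+1}(s')/h_t(s).
$$

The second terms in (3) therefore telescope and contribute $\log h_0(\bar s)=\log v^{\mathrm{fo}}(\mathcal M)$. ∎

### B. Predictors and duality

**Definition 5.** A *predictor* $Q$ gives a strictly positive distribution $Q_t(\cdot\mid z,a)$ on $Z$ for each $t<k$, $z\in Z$ and $a\in A$. Its *potentials* are $V_k^Q=\mathbf 1_F$ and

$$
V_t^Q(s)=\max_{a,z'}\ \frac{\sum_{s':\,o(s')=z'}T(s,a,s')\,V^Q_{t+1}(s')}{Q_t(z'\mid o(s),a)}.
\tag{4}
$$

**Lemma 2.** *The function $Q\mapsto\log V_0^Q(\bar s)$ is convex, and $v^\sharp(\mathcal M)=\inf_Q V_0^Q(\bar s)$.*

*Proof.* Let $\Phi(\mu,Q)$ be the expression (2) with each $H_t(Y'\mid Y,U)$ replaced by $-\mathbb E_t\log Q_t(Y'\mid Y,U)$. The infimum of this cross-entropy over predictors is the conditional entropy, so $\inf_Q\Phi(\mu,Q)=\Phi(\mu)$. We claim that

$$
\max_\mu\Phi(\mu,Q)=\log V_0^Q(\bar s). \tag{5}
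$$

Fix a flow. By backward induction, $V_t^Q(X)>0$ almost surely under $\mu_t$. Take $(a,z')=(U,Y')$ in (4), and apply (1) with $D=(X,U,Y')$ and $E=X'$. This gives

$$
\begin{aligned}
\mathbb E_t\log V_t^Q(X)\ \ge\ &-\mathbb E_t\log Q_t(Y'\mid Y,U)+H_t(X'\mid X,U,Y')\\
&+\mathbb E_t\log T(X,U,X')+\mathbb E_t\log V_{t+1}^Q(X').
\end{aligned}
$$

Summing over $t$ yields $\log V_0^Q(\bar s)\ge\Phi(\mu,Q)$.

For equality, construct a flow forwards from $\bar s$. In state $s$ at time $t$, choose a maximizing pair $(a,z')$ in (4). Draw the next state from $o^{-1}(z')$ with probability proportional to $T(s,a,s')V_{t+1}^Q(s')$. This process stays where the potentials are positive, so it ends in $F$. Every inequality above is then an equality, which proves (5).

The function $\Phi(\mu,Q)$ is continuous, concave in $\mu$ and convex in $Q$. Hence (5) is a maximum of convex functions of $Q$, and is convex. Both domains are convex and the set of flows is compact. Under these hypotheses Sion's minimax theorem [14] gives $\max_\mu\inf_Q\Phi=\inf_Q\max_\mu\Phi$, which is the stated formula. ∎

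## IV. Abstractions of a Single POMDP

### A. A lower bound for all safe abstractions

A flow may correlate its actions with the hidden state, which an adversary cannot do. It also earns an information reward that has no counterpart in the concrete system. The next proof shows that, in an abstraction of width $w$, an observation-based adversary recovers both advantages up to a combined loss of $\log w$ per step.

**Theorem 1.** *Every abstraction $\mathcal W$ of $\mathcal M$ of width at most $w$ satisfies*

$$
\mathrm{Val}_k(\mathcal W)\ \ge\ \frac{v^\sharp(\mathcal M)}{w^{k-1}}.
$$

*Proof.* Fix a safe simulation $R$ and a flow $\mu$. Consider the adversary that, at time $t$ and observation $z$, plays $a$ with probability

$$
\sigma_t(a\mid z)=\mu_t(U=a\mid Y=z).
$$

Where this is undefined, it plays arbitrarily.

Let $W_t(c)$ be the failure weight that this adversary obtains from the abstract state $c$ at time $t$. Thus $W_k$ is the indicator of the abstract failure states, and

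$$
W_t(c)=\sum_{a,z'}\sigma_t(a\mid o(c))\,K_t(c,a,z'),
\tag{6}
$$

where

$$
K_t(c,a,z')=\sum_{c':\,o(c')=z'}T_{\mathcal W}(c,a,c')\,W_{t+1}(c').
$$

By Definition 2, every state $s$ reachable from $\bar s$ is related to some abstract state. For such $s$, put

$$
g_t(s)=\min\{W_t(c):s\,R\,c\},
$$

and fix a minimizer $\gamma_t(s)$. Then $g_0(\bar s)\le\mathrm{Val}_k(\mathcal W)$, and $g_k(s)=1$ for reachable $s\in F$.

Let $s$ be reachable, let $s\,R\,c$, and let $\omega$ be the function of Definition 2 for the action $a$. Whenever $\omega(s',c')>0$, we have $o(s')=o(c')$ and $W_{t+1}(c')\ge g_{t+1}(s')$. Consequently,

$$
K_t(c,a,z')\ \ge \sum_{c':\,o(c')=z'}\ \sum_{s'}\omega(s',c')W_{t+1}(c')
\ \ge\sum_{s':\,o(s')=z'}T(s,a,s')\,g_{t+1}(s'),
\tag{7}
$$

where terms with $T(s,a,s')=0$ are omitted. By (6), (7) and backward induction, $g_t(X)>0$ almost surely under $\mu_t$. All the logarithms below are therefore finite.

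Work under $\mu_t$ and put $C=\gamma_t(X)$. Then $g_t(X)=W_t(C)$ and $Y=o(C)$. Apply (1) to (6), with $D=C$ and $E=(U,Y')$. Since $\mathbb E_t\log\sigma_t(U\mid Y)=-H_t(U\mid Y)$, we obtain

$$
\mathbb E_t\log g_t(X)\ \ge\ H_t(U,Y'\mid C)-H_t(U\mid Y)+\mathbb E_t\log K_t(C,U,Y').
$$

As $Y$ is a function of $C$,

$$
H_t(U,Y'\mid C)\ \ge\ H_t(U,Y'\mid Y)-H_t(C\mid Y).
$$

Next use (7), followed by (1) with $D=(X,U,Y')$ and $E=X'$:

$$
\mathbb E_t\log K_t(C,U,Y')\ \ge\ H_t(X'\mid X,U,Y')+\mathbb E_t\log T(X,U,X')+\mathbb E_t\log g_{t+1}(X').
$$

The last three displays show that $\mathbb E_t\log g_t(X)-\mathbb E_t\log g_{t+1}(X')$ is at least the $t$th summand of (2) minus $H_t(C\mid Y)$. Summing over $t$ gives

$$
\log\mathrm{Val}_k(\mathcal W)\ \ge\ \log g_0(\bar s)\ \ge\ \Phi(\mu)-\sum_{t=0}^{k-1}H_t(C\mid Y).
$$

At time zero, $C$ is constant. At each later time, $C$ takes at most $w$ values given $Y$. The last sum is therefore at most $(k-1)\log w$. Maximizing over $\mu$ completes the proof. ∎

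**Remark.** With one proposition, the loop of [1] starts at width at most two. Under any splitting rule, it needs at least $(v^\sharp(\mathcal M)/p)^{1/(k-1)}-2$ splits before it can prove a bound $p$.

### B. Quotients that approach the information value

For the converse, we group states whose potentials are close.

**Lemma 3.** *Let $Q$ be a predictor and $\kappa\ge1$. Let $\Pi$ be a consistent partition whose quotient has width at most $m$. Suppose that $\max_BV_t^Q\le\kappa\min_BV_t^Q$ for every block $B$ and every $t<k$. Then*

$$
\mathrm{Val}_k(\mathcal M/\Pi)\le(\kappa m)^k\,V_0^Q(\bar s).
$$

*Proof.* Put $\overline V_t(B)=\max_BV_t^Q$. Let the blocks $B$ and $B'$ have observations $z$ and $z'$. For $s\in B$, the hypothesis and (4) give

$$
\overline V_{t+1}(B')\sum_{s'\in B'}T(s,a,s')
\le\kappa\sum_{s'\in B'}T(s,a,s')V_{t+1}^Q(s')
\le\kappa\,Q_t(z'\mid z,a)\,\overline V_t(B).
$$

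Maximize over $s$ and sum over $B'$. Each $z'$ labels at most $m$ blocks, so

$$
\sum_{B'}T_\Pi(B,a,B')\,\overline V_{t+1}(B')\le\kappa m\,\overline V_t(B).
$$

For $t=k-1$ the factor $\kappa$ can be dropped, because $V_k^Q$ is constant on blocks. Backward induction now bounds the failure weight of every adversary by $\kappa^{k-1}m^k\,\overline V_0([\bar s])$. Finally, $\overline V_0([\bar s])\le\kappa V_0^Q(\bar s)$. ∎

**Theorem 2.** *Let $\tau$ be the least positive transition probability of $\mathcal M$. For $\kappa>1$, put*

$$
m=2\Big(2+\frac{k\log(2|Z|/\tau)}{\log\kappa}\Big)^{k}.
$$

*Then $\mathcal M$ has a quotient of width at most $m$ and value at most $2(2\kappa m)^k\,v^\sharp(\mathcal M)$.*

*Proof.* By Lemma 2, some predictor has initial potential at most $2v^\sharp(\mathcal M)$. Let $Q$ be its average with the uniform predictor. Averaging loses at most a factor of two in each application of (4), so

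$$
V_0^Q(\bar s)\le2^{k+1}v^\sharp(\mathcal M).
$$

All entries of $Q$ lie in $[1/(2|Z|),1]$. By induction on (4), every nonzero potential lies in $[\tau^k,(2|Z|)^k]$.

Cover this range by the intervals $[\tau^k\kappa^j,\tau^k\kappa^{j+1})$, and add one class for the value zero. This gives at most $2+k\log(2|Z|/\tau)/\log\kappa$ classes. Put two states in the same block if they agree on their observation, on membership in $F$, and on the class of $V_t^Q$ for every $t<k$. The width is at most $m$, and Lemma 3 applies. ∎

Taking $\kappa=2$ gives the polylogarithmic bounds stated in the introduction.

### C. Symmetric systems

A *symmetry group* of $\mathcal M$ is a finite group $G$ that acts on $S$, $A$ and $Z$, fixes $\bar s$, preserves $F$, and satisfies

$$
T(gs,ga,gs')=T(s,a,s'),\qquad o(gs)=g\,o(s).
$$

Let $\Pi_G$ group together the states that have the same observation and lie in the same orbit.

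**Theorem 3.** *Let $r$ be the width of $\mathcal M/\Pi_G$. For every abstraction $\mathcal W$ of $\mathcal M$ of width at most $w$,*

$$
\mathrm{Val}_k(\mathcal M/\Pi_G)\ \le\ r^k\,v^\sharp(\mathcal M)\ \le\ r^k\,w^{k-1}\,\mathrm{Val}_k(\mathcal W).
$$

*Proof.* The group acts on predictors by $(gQ)_t(gz'\mid gz,ga)=Q_t(z'\mid z,a)$. By (4), $V_t^{gQ}(gs)=V_t^Q(s)$. In particular, all the predictors $gQ$ have the same initial potential.

Let $\overline Q$ be their average. Convexity in Lemma 2 gives $V_0^{\overline Q}(\bar s)\le V_0^Q(\bar s)$. Since $\overline Q$ is invariant, its potentials are constant on orbits. Apply Lemma 3 with $\kappa=1$ and take the infimum over $Q$. This proves the first inequality, and the second is Theorem 1. ∎

Suppose the system consists of $N$ components with $n$ local states each, and permuting the components is a symmetry. An orbit is determined by the number of components in each local state, so $r\le(N+1)^n$. We call $\mathcal M/\Pi_G$ the *counting quotient*.

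For fixed $n$ and $k$, improving on this quotient by an exponential factor requires exponential width. The components may interact, and failure may be any symmetric condition.

## V. Independent Components

The *product* $\mathcal W_1\times\mathcal W_2$ has pairs as its states, actions and observations. Its weights are the products of the component weights, and its failure set is $F_1\times F_2$. The adversary sees all observations and controls all components jointly.

Here it is a real assumption that the failure states of each component are absorbing. It says that a failed component stays failed.

**Lemma 4.** *For automata with absorbing failure states,*

$$
\mathrm{Val}_k(\mathcal W_1\times\mathcal W_2)=\mathrm{Val}_k(\mathcal W_1)\,\mathrm{Val}_k(\mathcal W_2).
$$

*For POMDPs with absorbing failure states,*

$$
v^\sharp(\mathcal M_1\times\mathcal M_2)=v^\sharp(\mathcal M_1)\,v^\sharp(\mathcal M_2).
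$$

*Proof.* The first identity is proved in the Appendix.

For the second, the independent product of two flows is a flow, and every term of (2) is additive over such a product. This gives the inequality $\ge$.

The product of two predictors is a predictor. By induction on (4), its potentials are the products of the component potentials: the sum and the denominator factor, and the maximum is over independent choices. Lemma 2 then gives the inequality $\le$. ∎

**Theorem 4.** *Fix $k\ge2$, an integer $\zeta$, and reals $\tau,\varepsilon>0$. Let $\mathcal M_1,\dots,\mathcal M_N$ be POMDPs with positive value and absorbing failure states. Suppose that each has at most $\zeta$ observations and no positive transition probability below $\tau$. Put*

$$
\mathcal M=\mathcal M_1\times\dots\times\mathcal M_N,\qquad \theta=\prod_{i=1}^N v^\sharp(\mathcal M_i).
$$

1. *Every abstraction of $\mathcal M$ with value at most $2^{-\varepsilon N}\theta$ has width at least $2^{\varepsilon N/(k-1)}$.*
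2. *There are constants $m_0$ and $N_0$, depending only on $k,\zeta,\tau,\varepsilon$, such that for $N\ge N_0$ some quotient of $\mathcal M$ has width at most $m_0$ and value at most $2^{\varepsilon N}\theta$.*

*Proof.* Lemma 4 gives $v^\sharp(\mathcal M)=\theta$, so part 1 follows from Theorem 1.

For part 2, note that $\mathcal M$ has at most $\zeta^N$ observations and no positive transition probability below $\tau^N$. Apply Theorem 2 with $\kappa=2^{\varepsilon N/(2k)}$. The resulting quotient has width at most

$$
m_0=2\Big(2+\frac{2k^2}{\varepsilon}\log\frac{2\zeta}{\tau}\Big)^k
$$

and value at most $2(2m_0)^k\,2^{\varepsilon N/2}\theta$. For large $N$, this is at most $2^{\varepsilon N}\theta$. ∎

Now take $N$ copies of one POMDP with value $v$ and information value $v^\sharp$, and consider the bound $p^N$. By Lemma 4, the bound is true exactly when $p\ge v$. By Theorem 4, constant width proves it for large $N$ when $p>v^\sharp$, and exponential width is needed when $v\le p<v^\sharp$.

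Lemma 1 gives $v^\sharp\ge v^{\mathrm{fo}}$. Thus abstractions of subexponential width never prove a better exponential rate than revealing the state to the adversary does.

The next theorem shows that the exponent of the width grows linearly in $\log(v^\sharp/p)$, up to constant factors.

**Theorem 5.** *Let $\mathcal M$ have absorbing failure states, width $w_0$, value $v>0$ and information value $v^\sharp>v$. For $v\le p\le v^\sharp$, let $w_N(p)$ be the least width of an abstraction of $\mathcal M^N$ with value at most $p^N$. Then*

$$
\frac{N\log(v^\sharp/p)}{k-1}\ \le\ \log w_N(p)\ \le\ \frac{\log w_0}{\log(v^\sharp/v)}\,N\log\frac{v^\sharp}{p}+O(\log N).
$$

*The implied constant depends only on $\mathcal M$ and $k$, and a quotient achieves the upper bound.*

*Proof.* The lower bound follows from Theorem 1 and Lemma 4.

For the upper bound, let $n$ be the number of states of $\mathcal M$, and put

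$$
j=\min\left\{N,\ \left\lceil\frac{N\log(v^\sharp/p)+nk\log(N+1)}{\log(v^\sharp/v)}\right\rceil\right\}.
$$

Keep the first $j$ components exact and use the counting partition on the others. By Definition 3, this quotient is the product of $\mathcal M^j$ and the counting quotient of $\mathcal M^{N-j}$. Its width is at most $w_0^j(N+1)^n$, which gives the claimed bound.

If $j=N$, its value is $v^N\le p^N$. Otherwise, Theorem 3 and Lemma 4 bound its value by

$$
v^j\,(N+1)^{nk}\,(v^\sharp)^{N-j},
$$

which is at most $p^N$ by the choice of $j$. ∎

## VI. Examples

**Example 1 (joint abstraction beats componentwise abstraction).** Let $k=2$, with one action. In the first step the system enters mode $i$ with probability $\pi_i$. All modes have the same observation. From mode $i$ it enters, with probability $c_i$, a failure state with its own observation $i$. Otherwise it enters a safe absorbing state.

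Here $v=\sum_i\pi_ic_i$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$
v^\sharp=\inf_Q\sum_i\frac{\pi_ic_i}{Q(i)}=\Big(\sum_i\sqrt{\pi_ic_i}\Big)^2,
$$

where $Q$ ranges over positive distributions on the modes. When all $c_i=1$, the quantity $\log v^\sharp$ is the Rényi entropy of order $1/2$, as in [8].

Take $\pi=(0.9,0.1)$ and $c=(0.1,0.4)$. Then $v=0.13$ and $v^\sharp=0.25$.

An abstraction of width one must simulate both modes by a single state. The weight of its failing two-step paths is therefore at least $0.1+0.4=0.5$. Consider a product of $N$ component abstractions, of which $j$ have width at least two. It has width at least $2^j$ and value at least $0.5^{N-j}\,0.13^j$.

For $N$ copies and the bound $p^N$, the required widths are as follows.

| Range of $p$ | Best joint abstraction | Best product of component abstractions |
|---|---|---|
| $0.13\le p<0.25$ | exponential, at least $(0.25/p)^N$ | exponential |
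| $0.25<p<0.5$ | bounded | exponential |
| $0.5\le p\le1$ | one | one |

So the framework can be improved exponentially by abstracting independent components together, and this improvement ends at $p=0.25$.

**Example 2 (tightness).** Fix $k\ge2$, $d\ge2$ and $\delta\in(0,1)$, with one action. The system repeatedly draws a hidden symbol from $\{1,\dots,d\}$ and reveals it one step later.

Besides $\bar s$ and a safe absorbing state, there are states $(t,y,x)$ for $1\le t<k$, with observation $(t,y)$. There are also failure states $(k,y)$, each with its own observation. The transitions are as follows.

- From $\bar s$, the system enters the safe state with probability $1-\delta$. Otherwise it enters $(1,1,x)$ with $x$ uniform.
- For $t<k-1$, the state $(t,y,x)$ leads to $(t+1,x,x')$ with $x'$ uniform.
- The state $(k-1,y,x)$ leads to $(k,x)$.

The value is $\delta$. Conditioned on failure, each of the last $k-1$ steps has $I_t(X;Y'\mid Y,U)=\log d$. Lemma 1 therefore gives $v^\sharp\ge\delta d^{k-1}$.

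Let $w$ divide $d$, and split the hidden symbols into $w$ groups of equal size. The resulting quotient has width $w$, and each of its last $k-1$ steps towards failure has total weight $d/w$. Its value is $\delta(d/w)^{k-1}$.

By Theorem 1, $v^\sharp=\delta d^{k-1}$, and this quotient is optimal among all abstractions of width $w$. Theorem 1 thus holds with equality. Since $w_0=d$, the two bounds of Theorem 5 also agree up to $O(\log N)$.

If $\delta d^{k-1}>1$, the failure probability of $N$ copies is the exponentially small number $\delta^N$. Yet every abstraction of subexponential width has an exponentially large value.

**Example 3 (hidden information and control).** The system draws an unobserved uniform bit. The adversary then guesses it, and a correct guess causes failure. For $k=2$ we have $v=1/2$ and $v^\sharp\ge v^{\mathrm{fo}}=1$. Proving the true bound $2^{-N}$ for $N$ copies therefore requires width $2^N$, the width of the concrete system.

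## VII. Conclusion and Future Work

A single concave program limits what safe simulation can prove at a given width. For independent components with permanent failures and a fixed horizon, it locates exactly the exponential rate at which the required width changes from constant to exponential. Above that rate, the quotients of [1] already suffice. Below it, neither a different refinement rule nor a different simulating automaton avoids exponential width.

Two limitations remain. Theorem 5 determines the exponent of the width only up to a constant factor, although Example 2 shows that neither of its leading coefficients can be improved in general. Our lower bounds also rely on the state-by-state nature of safe simulation. They do not cover weaker sound relations that compare only observation traces.

## Appendix: Values of Products

We prove the first identity of Lemma 4. For an automaton with absorbing failure states, define the matrices

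$$
T_{a,z}(s,s')=T(s,a,s')\,\mathbf 1[o(s')=z].
$$

For a nonnegative row vector $b$ indexed by states, put

$$
J_0(b)=\sum_{s\in F}b(s),\qquad J_{j+1}(b)=\max_a\sum_zJ_j(b\,T_{a,z}).
$$

An adversary chooses a first action and then a separate continuation for each observation. By induction, $\mathrm{Val}_k=J_k(e_{\bar s})$, where $e_{\bar s}$ is the unit vector at the initial state.

In a product, $T_{(a_1,a_2),(z_1,z_2)}=T^{(1)}_{a_1,z_1}\otimes T^{(2)}_{a_2,z_2}$. We claim that

$$
J_j(b_1\otimes b_2)=J_j^{(1)}(b_1)\,J_j^{(2)}(b_2).
$$

For $j=0$ this holds because $F=F_1\times F_2$. If it holds for $j$, then the sum over $(z_1,z_2)$ in the recursion factors into two nonnegative terms, one depending on $a_1$ and the other on $a_2$. The maximum factors as well, which proves the claim for $j+1$. Taking $j=k$ and the initial unit vectors gives the identity. ∎
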